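\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=black,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\PZ}{\mathbb{P}^Z_N}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\hp}{\hat\varphi}
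\newcommand{\bp}{\overline\varphi}

\title{A Short Proof of the Convergence Rates of Optimal Transport Map
Estimation between General Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ding, Li and Xue stated non-asymptotic rates for the semi-dual estimator of an
optimal transport map, for sub-Weibull or polynomial-tailed source measures and
classes of potentials with polynomial $L^2$ entropy. We give a short proof that
needs no entropy bound for the convex conjugates and quotes only the
inequalities of Dudley and Freedman. The theorem cannot be proved verbatim: we
show that $L^2(P)$ entropy alone does not imply the rates, and that for very
heavy Weibull tails the bound fails at extreme confidence levels. We therefore
add one assumption, which is automatic for normal and multivariate
$t$-distributions, and one deviation term. With these corrections we obtain the
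stated rates, with equal or better exponents.
\end{abstract}

\section{Introduction}

Let $P$ and $Q$ be probability measures on $\RR^d$ with finite second moments.
An \emph{optimal transport (OT) map} minimizes $\int\|x-T(x)\|^2\,P(dx)$ among
the maps $T$ that push $P$ forward to $Q$. When $P$ has a density, the minimizer
is the gradient of a convex potential $\varphi_0$ \citep{brenier}, and
$\varphi_0$ minimizes the \emph{semi-dual functional}
\[
S(\varphi)=P\varphi+Q\varphi^*,\qquad
\varphi^*(y)=\sup_{x\in\RR^d}\{x\cdot y-\varphi(x)\}.
\]
Given empirical measures $\PP_n,\QQ_N$ and a class $\Fc$ of potentials, not
necessarily convex, one estimates $\nabla\varphi_0$ by $\nabla\hp$, where
\begin{equation}\label{eq:est}
\hp\in\mathop{\arg\min}_{\varphi\in\Fc}\ \PP_n\varphi+\QQ_N\varphi^*.
\end{equation}

\citet{hr} introduced this estimator for smooth maps between compactly supported
measures. The standard analysis bounds the error by $S(\hp)-S(\varphi_0)$ and
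then controls two empirical processes, indexed by $\Fc$ and by its conjugates. It
is short on a bounded domain with sup-norm entropy, because conjugation is a
sup-norm contraction; see \citet[Chapter 3]{cnr}.

\citet{dnp} allowed unbounded supports, assuming a Poincar\'e inequality and a
weighted sup-norm entropy bound. Here the conjugates become the main obstacle.
The value $\varphi^*(y)$ depends on $\varphi$ far away and may be infinite, so
strong convexity is brought in to control it.

\citet{dlx} went further, to heavy tails and $L^2(\PP_n)$ entropy. Their main
result is their Theorem 3.5, which we call \emph{the DLX theorem}. Their Section
3.5 explains that they too use strong convexity to control the process indexed by
the conjugates. (Their proofs are in a separate supplement, which we have not
seen.) To avoid strong convexity they modify the estimator by a sieve, an
approach continued by \citet{ldxl}.

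\subsection*{Main Contributions}

\begin{enumerate}
\item \textbf{A proof that does not cover the conjugates.} We pull the target
sample back through the true map. The Fenchel--Young inequality then bounds the
gradient error \emph{at these points} by an empirical process indexed by $\Fc$
itself. Finite differences carry the bound over to $L^2(P)$. We need no entropy
or continuity estimate for the conjugates, no localization, and no tail estimate
for $Q$. Both tail regimes follow from the same inequality.

\item \textbf{Two corrections.} The DLX theorem is false as printed, for two
separate reasons (Propositions \ref{prop:ce1} and \ref{prop:ce2}). The first is
repaired by Assumption \ref{as:new}, which can be met through $P$ alone or
through $\Fc$. The second concerns only small Weibull exponents together with
failure probabilities below every power of the sample size. Apart from these two
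points, Corollary \ref{cor:dlx} is the DLX theorem in full.

\item \textbf{Sharper rates.} The proof removes the $\log\log$ factors and
improves several exponents. It also shows that, in expectation, the estimator
\eqref{eq:est} needs neither strong convexity nor a sieve (Corollary
\ref{cor:mean}).
\end{enumerate}

\subsection*{Organization}

Section \ref{sec:prelim} collects preliminaries and Section \ref{sec:main} states
the results. Section \ref{sec:tools} presents the two inequalities behind them,
and Section \ref{sec:concl} concludes. The whole proof of the main theorem is in
Appendix \ref{app:main}. The corollaries and counterexamples are proved in
Appendices \ref{app:cor} and \ref{app:ce}.

\subsection*{Notations}

We write $\|x\|$ for the Euclidean norm, $B(x,r)$ for the closed ball,
$\jb{x}=1+\|x\|$ and $\log_+u=1\vee\log u$. A $C^2$ function is
\emph{$(\beta,a)$-smooth} if $\|\nabla^2\varphi(x)\|_{\rm op}\le\beta\jb{x}^a$ for
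all $x$, and \emph{$(\alpha,a)$-convex} if
$\nabla^2\varphi(x)\succeq\alpha\jb{x}^aI$ for all $x$. The measure $P$ is
\emph{sub-Weibull$(\theta,K)$} if $P(\|x\|\ge u)\le2e^{-(u/K)^\theta}$ for $u>0$.

The measures $\PP_n$ and $\QQ_N$ come from i.i.d.\ samples $X_1,\dots,X_n\sim P$
and $Y_1,\dots,Y_N\sim Q$. The two samples may depend on each other. We put
$\|\mu\|_\Gc=\sup_{g\in\Gc}|\mu g|$ and write $\Nc(h,\Gc,L^2(\mu))$ for the
covering number, with arbitrary centers. Constants in $\lesssim$ depend only on
$d$, the tail parameters of $P$, and the parameters
$a,\alpha,\beta,\beta_0,\gamma,\gamma',c_0,k$ below. In suprema we tacitly
replace $\Fc$ by a countable subclass that is dense for locally uniform $C^1$
convergence.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Fenchel--Young Gap}

Let $Q=(\nabla\varphi_0)_\#P$ with $\varphi_0$ convex. The \emph{gap} of a
potential $\varphi$ is
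\begin{equation}\label{eq:gap}
\begin{aligned}
G_\varphi(x)&=\varphi(x)+\varphi^*(\nabla\varphi_0(x))-x\cdot\nabla\varphi_0(x)\\
&=\sup_{u\in\RR^d}\{u\cdot\nabla\varphi_0(x)-\varphi(x+u)+\varphi(x)\}\in[0,\infty].
\end{aligned}
\end{equation}
Convexity gives $G_{\varphi_0}=0$, so integrating the first line yields
$PG_\varphi=S(\varphi)-S(\varphi_0)$.

\subsection{Two Classical Inequalities}

\begin{theorem}[\citealp{dudley}; see {\citealp[Chapters 4 and 5]{wain}}]
\label{thm:dudley}
Let $\Gc$ have envelope $\Gamma\in L^2(P)$. There is a universal $C$ such that,
for every $r>0$,
\[
\EE\|\PP_n-P\|_\Gc\le Cr+\frac{C}{\sqrt n}\Bigl(\|\Gamma\|_{L^2(P)}
+\EE\int_r^{r\vee\|\Gamma\|_{L^2(\PP_n)}}\sqrt{\log\Nc(h,\Gc,L^2(\PP_n))}\,dh\Bigr).
\]
\end{theorem}

\begin{theorem}[\citealp{freedman}]\label{thm:freedman}
If martingale differences are bounded by $b$ in absolute value and their
conditional variances sum to at most $v$, then their sum exceeds
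$\sqrt{2vt}+2bt$ with probability at most $e^{-t}$.
\end{theorem}

\section{Main Results}\label{sec:main}

\subsection{General Function Class}

The first two assumptions are those of the DLX theorem. The third is new.

\begin{assumption}[Potentials]\label{as:pot}
$Q=(\nabla\varphi_0)_\#P$, where $\varphi_0$ is $(\alpha,a)$-convex, $\alpha>0$
and $a\ge0$. Each $\varphi\in\Fc\cup\{\varphi_0\}$ is $(\beta,a)$-smooth, with
$\varphi(0)=0$ and $\|\nabla\varphi(0)\|\le\beta_0$.
\end{assumption}

\begin{assumption}[Entropy]\label{as:ent}
There are $\gamma\ge2$, $\gamma'\ge0$ and $D\ge1$ such that, for all $n$ and
$h>0$,
\begin{equation}\label{eq:ent}
\EE\log\Nc(h,\Fc,L^2(\PP_n))\le H(h):=Dh^{-\gamma}\log_+(1/h)^{\gamma'}.
\end{equation}
(A value $D<1$ may be raised to $1$, at the cost of a constant depending on it.)
\end{assumption}

\begin{assumption}[Nearby points]\label{as:new}
At least one of the following holds.
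\begin{enumerate}
\item[(a)] $P$ has a density $p$, and there is $c_0\in(0,1]$ such that, for
$P$-almost every $x$ and all $0<r\le\jb{x}/2$,
\[
\vol\{y\in B(x,r):p(y)\ge c_0p(x)\}\ge c_0\vol B(x,r).
\]
\item[(b)] The bound \eqref{eq:ent} also holds for i.i.d.\ copies of any $X'$
that can be coupled with $X\sim P$ so that $\|X'-X\|\le\jb{X}/2$.
\end{enumerate}
\end{assumption}

\begin{remark}[Comments to Assumption \ref{as:new}]
Alternative (a) asks nothing more of $\Fc$. It holds for every positive bounded
density that decreases with some norm of $x-\mu$: the density is comparable to a
constant on bounded sets, and for large $x$ the norm ball around $\mu$ through
$x$ fills a fixed fraction of $B(x,r)$. This includes the normal and multivariate
$t$-distributions. It also holds for the Pareto distribution and for densities
bounded above and below on a bounded Lipschitz domain, and it is preserved by
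finite mixtures. It does fail for some natural laws, such as a product of two
$t$-distributions.

Alternative (b) asks for no density at all. It holds when the entropy bound is
uniform in the sampling law. For sub-Weibull $P$ it also follows, after enlarging
$D$ by a constant factor, from a polynomially weighted sup-norm entropy bound as
in \citet{dnp}.
\end{remark}

Write $\tilde n=n/D$ and $\tilde N=N/D$. For $\bp\in\Fc$, put
\[
\Ec=\|\nabla\hp-\nabla\varphi_0\|_{L^2(P)}^2,\qquad
\Delta=S(\bp)-S(\varphi_0),\qquad
\rho_n=\tilde n^{-1/\gamma}(\log_+\tilde n)^{1+\gamma'/\gamma}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:pot}--\ref{as:new} hold, and let $\bp\in\Fc$ be
$(\alpha,a)$-convex.

\textbf{(i).} Let $P$ be sub-Weibull$(\theta,K)$. For $\delta\in(0,1)$ and
$t=\log(4/\delta)$, put
$\varepsilon_n(\delta)=\rho_n+\sqrt{t/n}+t^{1+(a+2)/\theta}/n$. With probability
at least $1-\delta_1-\delta_2$,
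\[
\Ec\lesssim\Delta\log_+(1/\Delta)^{a/\theta}
+\varepsilon_n(\delta_1)(\log_+\tilde n)^{a/\theta}
+\varepsilon_N(\delta_2)(\log_+\tilde N)^{a/\theta}.
\]

\textbf{(ii).} Let $P\|x\|^m<\infty$, where $m>(1+k)(2a+4)$ and $k>0$. With
probability at least $1-n^{-k}-N^{-k}$,
\[
\Ec\lesssim(\Delta+\rho_n+\rho_N)^\kappa,\qquad\kappa=\frac{m-2a-2}{m-a-2}.
\]
\end{theorem}

Weakening the exponents gives the bounds of the DLX theorem.

\begin{corollary}\label{cor:dlx}
Let $\nu=\tilde n\wedge\tilde N\ge2$. The following hold on the respective events
of Theorem \ref{thm:main}.

\textbf{(i).} If $\theta<1-a^2$, assume that
$\log(4/\delta_1)\le n^{\theta/(\theta+2a+4)}$ and
$\log(4/\delta_2)\le N^{\theta/(\theta+2a+4)}$. Otherwise $\delta_1,\delta_2$ are
arbitrary. With $q=\frac{\gamma'\vee1}2+\frac{a(a+1)}\theta$,
\begin{equation}\label{eq:dlx1}
\Ec\lesssim\Delta\log_+(1/\Delta)^{\frac{a(a+1)}\theta}
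+\tilde n^{-\frac1\gamma}\Bigl(\log\frac{4\tilde n}{\delta_1}\Bigr)^{a+2+q}
+\tilde N^{-\frac1\gamma}\Bigl(\log\frac{4\tilde N}{\delta_2}\Bigr)^{\frac{a+2}{a+1}+q}.
\end{equation}

\textbf{(ii).} With $\kappa_0=\frac{m-2(a+1)}{m+(a+1)(a-2)}$,
\begin{equation}\label{eq:dlx2}
\Ec\lesssim\Delta^{\kappa_0}
+\nu^{-\left(\frac1\gamma\wedge\frac{m-(1+k)(2a+4)}{2m}\right)\kappa_0}
(\log\nu)^{\frac{\gamma'+2}2\kappa_0}.
\end{equation}
\end{corollary}

\subsection{Why the Corrections Are Needed}

The DLX theorem asserts \eqref{eq:dlx1}, up to $\log\log$ factors, and
\eqref{eq:dlx2}, without Assumption \ref{as:new} and without the restriction on
$\delta_1,\delta_2$. Neither can simply be dropped. In both examples below,
$P=Q$, $\bp=\varphi_0=\|x\|^2/2$, $a=0$, $\gamma=2$, $\gamma'=0$, and the samples
are independent with $n=N$. In particular $\Delta=0$.

\begin{proposition}\label{prop:ce1}
For $d\ge5$ there are a compactly supported, absolutely continuous $P$ and a
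class $\Fc$ of strongly convex potentials that satisfy Assumptions \ref{as:pot}
and \ref{as:ent} with $D=1$ and have the following property. Along a sequence
$n\to\infty$, with probability at least $1/10$, every minimizer in \eqref{eq:est}
has $\Ec\ge n^{-2/d-o(1)}$.
\end{proposition}

For this example, \eqref{eq:dlx1} with $\delta_1=\delta_2=1/40$ would give
$n^{-1/2+o(1)}$, and \eqref{eq:dlx2} with $k=1$, $m=100$ would give
$n^{-0.46+o(1)}$. Both are therefore false. The reason is that $L^2(P)$ sees a
potential only where $P$ has mass, while its gradient and its conjugate depend on
nearby values too. A related ambiguity off the support of $P$ is studied by
\citet{cck}.

\begin{proposition}\label{prop:ce2}
For $\theta<2/5$ there are a sub-Weibull$(\theta,1)$ law on $\RR$ and a
two-element class $\Fc$ satisfying Assumptions \ref{as:pot}--\ref{as:new} such
that \eqref{eq:dlx1} fails by a power of $n$ for suitable
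$\delta_1=\delta_2$ depending on $n$.
\end{proposition}

\subsection{Relaxing the Strong Convexity}

\begin{corollary}\label{cor:mean}
Let Assumptions \ref{as:pot}--\ref{as:new} hold with $\varphi_0$ merely convex.
Take any $\bp\in\Fc$ and put $w=\Delta+\rho_n+\rho_N$. Then
$\EE\Ec\lesssim w\log_+(1/w)^{a/\theta}$ if $P$ is sub-Weibull$(\theta,K)$, and
$\EE\Ec\lesssim w^\kappa$ if $P\|x\|^m<\infty$ with $m\ge2a+4$.
\end{corollary}

Thus the rates that \citet[Theorem 3.16]{dlx} state for their sieve estimator
hold, under Assumption \ref{as:new}, for the original estimator.

\section{In-Sample and Out-of-Sample Inequalities}\label{sec:tools}

In this section Assumption \ref{as:pot} holds and $P\|x\|^{2a+4}<\infty$. Let
$L=2^a\beta+\beta_0$ and $F(x)=\jb{x}^{a+2}$, so that $F\in L^2(P)$. For
$\varphi\in\Fc\cup\{\varphi_0\}$ and $\|u\|\le\jb{x}$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
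\begin{gathered}
|\varphi(x)|\le LF(x),\qquad\|\nabla\varphi(x)\|\le L\jb{x}^{a+1},\\
|\varphi(x+u)-\varphi(x)-u\cdot\nabla\varphi(x)|\le L\jb{x}^a\|u\|^2.
\end{gathered}
\end{equation}
We work with the weighted loss
\[
\ell_\varphi(x)=\jb{x}^{-a}\|\nabla\varphi(x)-\nabla\varphi_0(x)\|^2\le4L^2F(x).
\]
The points $Z_j=(\nabla\varphi_0)^{-1}(Y_j)$ are i.i.d.\ with law $P$. Denote
their empirical measure by $\PZ$.

\begin{lemma}[In-sample inequality]\label{lem:in}
For every $\bp\in\Fc$,
\[
\frac1{4L}\PZ\ell_{\hp}\le\PZ G_{\hp}\le\PZ G_{\bp}+(\PZ-\PP_n)(\hp-\bp).
\]
If $\bp$ is $(\alpha,a)$-convex, then $G_{\bp}\lesssim F$.
\end{lemma}

The first inequality is the pointwise argument behind the stability bounds of
\citet[Proposition 10]{hr} and \citet[Proposition 1]{dnp}. The latter authors
also use an empirical form of it, to bound location and scale parameters, and
\citet{bm} derive in-sample bounds for plug-in estimators from the growth of the
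empirical semi-dual. Here it takes the place of the process indexed by the
conjugates.

\begin{proposition}[Out-of-sample inequality]\label{prop:out}
Under Assumptions \ref{as:ent} and \ref{as:new}, there is a constant
$C_1\lesssim1$ such that
$W=\sup_{\varphi\in\Fc}(P\ell_\varphi-C_1\PZ\ell_\varphi)$ satisfies
$\EE W\lesssim\rho_N$.
\end{proposition}

The difficulty is that $\ell_\varphi$ involves gradients, whereas \eqref{eq:ent}
concerns values. However, a gradient of size $s$ is detected by a single finite
difference, with margin of order $s^2$. We apply the following margin bound at
each level $s$ and integrate.

\begin{lemma}[Margin bound]\label{lem:margin}
Let $\Pi_N$ be the empirical measure of $N$ i.i.d.\ points with law $\Pi$, and
let $\Gc$ be a countable class. For $h,\lambda>0$,
\[
\EE\sup_{g\in\Gc}\bigl\{\Pi(|g|>3\lambda)-2\Pi_N(|g|>\lambda)\bigr\}
\le\frac{4h^2}{\lambda^2}+\frac3N\EE\log\Nc(h,\Gc,L^2(\Pi_{2N})).
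\]
\end{lemma}

Bounds of this kind are standard in learning theory \citep{bartlett,kp}, and the
proof is the ghost-sample argument of \citet{vc}. Integrating them over levels to
handle unbounded losses is also known \citep{cgm,cms}.

\begin{remark}[Comments to Proposition \ref{prop:out}]
This is the only step that uses Assumption \ref{as:new}, and it is needed only
because the entropy is measured in $L^2$. Under the sup-norm hypothesis of
\citet{dnp}, it and Lemma \ref{lem:margin} can be skipped. Let $g_\varphi(x)$ be
the supremum in \eqref{eq:gap} restricted to $\|u\|\le\jb{x}$. The proof of Lemma
\ref{lem:in} gives $\ell_\varphi/(4L)\le g_\varphi\le G_\varphi$, so
\[
P\ell_{\hp}/(4L)\le\PZ G_{\hp}+\sup_{\varphi\in\Fc}(P-\PZ)g_\varphi.
\]
Since $g_\varphi\lesssim F$ and
$|g_\varphi-g_\psi|(x)\le2\sup_{B(x,\jb{x})}|\varphi-\psi|$, Theorem
\ref{thm:dudley} applies directly to the last term. The same works with
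$g_\varphi=G_\varphi\wedge LF$ if one assumes outright that the conjugates
satisfy \eqref{eq:ent} under $Q$.
\end{remark}

\section{Conclusion}\label{sec:concl}

For general function classes, the semi-dual estimator can be analyzed without any
uniform control of the conjugates, by applying the Fenchel--Young inequality to
the sample before passing to the population. An $L^2$ entropy bound suffices for
that passage when it also controls the potentials at points near the sample. We
have not treated the faster rates available for Donsker classes.

\appendix

\section{Proof of the Main Theorem}\label{app:main}

Let $r_n=\rho_n/\log_+\tilde n$. By \eqref{eq:taylor}, $\Ec\lesssim1$ and
$W\lesssim1$, so we may assume $r_n,r_N<1$. Then $\tilde n>1$ and
$r_n\ge\tilde n^{-1/\gamma}\ge n^{-1/2}$. For $h\ge r_n$ we have
$\log_+(1/h)\le\log_+\tilde n$, hence $H(h)\le n(r_n/h)^\gamma$. Since
$\gamma\ge2$,
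\begin{equation}\label{eq:H}
H(h)\le nr_n^2/h^2\quad(h\ge r_n),\qquad r_n\log_+(1/r_n)\le\rho_n.
\end{equation}
The same holds with $N$ in place of $n$.

\subsection{The In-Sample Inequality}

\begin{proof}[Proof of Lemma \ref{lem:in}]
Let $v=\nabla\varphi_0(x)-\nabla\varphi(x)$ and $u=v/(2L\jb{x}^a)$. Then
$\|u\|\le\jb{x}$, so \eqref{eq:gap} and \eqref{eq:taylor} give
\[
G_\varphi(x)\ge u\cdot v-L\jb{x}^a\|u\|^2=\ell_\varphi(x)/(4L).
\]
This is the first inequality. Since $Y_j=\nabla\varphi_0(Z_j)$, the objective in
\eqref{eq:est} equals $\PZ G_\varphi+(\PP_n-\PZ)\varphi$ plus a term free of
$\varphi$. Comparing its values at $\hp$ and $\bp$ gives the second.

If $\bp$ is $(\alpha,a)$-convex, then
$\bp(x)\ge\frac{\alpha\|x\|^{a+2}}{(a+1)(a+2)}-\beta_0\|x\|$. Hence
$\bp^*(y)\lesssim\jb{y}^{(a+2)/(a+1)}$, and $G_{\bp}\lesssim F$ follows from
\eqref{eq:taylor}.
\end{proof}

\subsection{The Out-of-Sample Inequality}

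\begin{proof}[Proof of Lemma \ref{lem:margin}]
Call the sample $(\xi_j)$. By Jensen's inequality, it suffices to prove the bound
with $\Pi$ replaced by the empirical measure $\Pi_N'$ of an independent copy
$(\xi_j')$. Condition on the unordered pairs $\{\xi_j,\xi_j'\}$ and fix a minimal
$h$-net of $\Gc$ in $L^2(\Pi_{2N})$, where $\Pi_{2N}=(\Pi_N+\Pi_N')/2$.

A function $g$ differs from its nearest net point $g_0$ by more than $\lambda$ at
no more than $2Nh^2/\lambda^2$ of the $2N$ points. So, with
$A=\{|g_0|>2\lambda\}$,
\[
\Pi_N'(|g|>3\lambda)-2\Pi_N(|g|>\lambda)\le\frac{4h^2}{\lambda^2}+\frac{T_A}N,
\qquad T_A=\sum_{j=1}^N\bigl(\one_A(\xi_j')-2\cdot\one_A(\xi_j)\bigr).
\]
The summands are conditionally independent. Each is either nonpositive or equally
likely to be $1$ and $-2$. As $e^{1/3}+e^{-2/3}<2$, the conditional mean of
$e^{T_A/3}$ is at most $1$. By Jensen's inequality, the conditional mean of
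$\max_AT_A$ is at most $3\log\Nc(h,\Gc,L^2(\Pi_{2N}))$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:out}]
Write $r=r_N$ and fix $s\ge\sqrt r$. No constant below depends on $s$.

\emph{Step 1: a nearby random point.} Let
$R(x)=s\jb{x}^{-a/2}\wedge\jb{x}/2$ and $X\sim P$. Given $X=x$, draw $X'$
uniformly from $\{y\in B(x,R(x)):p(y)\ge c_0p(x)\}$ in case (a), and from all of
$B(x,R(x))$ in case (b), where we set $c_0=1$. A thin enough slab fills at most a
fraction $c_0/2$ of a ball. So there is $\eta=\eta(d,c_0)\in(0,1]$ such that, for
every unit vector $e$,
\begin{equation}\label{eq:slab}
\Pr\bigl(|e\cdot(X'-x)|\ge\eta R(x)\bigm|X=x\bigr)\ge1/2.
\end{equation}
Let $P'$ be the law of $X'$ and $\PP_n'$ its empirical measure. We claim that,
for a constant $J$ and all $n$ and $h$,
\begin{equation}\label{eq:ent2}
\EE\log\Nc(\sqrt{2J}\,h,\Fc,L^2(\PP_n'))\le2H(h).
\end{equation}
In case (b) this is assumed. In case (a), note that $\|x-y\|\le R(x)$ implies
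$\jb{x}\asymp\jb{y}$, hence $R(x)\asymp R(y)$. The density of $P'$ at $y$ is
therefore at most
\[
\frac{p(y)}{c_0^2}\int\frac{\one\{\|x-y\|\le R(x)\}}{\vol B(x,R(x))}\,dx\le Jp(y)
\]
for some integer $J$. So $P$ is a mixture in which $P'$ has weight $1/J$. By
Chebyshev's inequality, a $P$-sample of size $2Jn$ contains at least $n$ points
from this component with probability at least $1/2$. Given that event, the first
$n$ of them are i.i.d.\ with law $P'$ and satisfy $\PP_n'\le2J\PP_{2Jn}$. Thus
\eqref{eq:ent} implies \eqref{eq:ent2}.

\emph{Step 2: one level.} Let $\Pi$ be the law of $(X,X')$, and extend $(Z_j)$ to
an i.i.d.\ sample $(Z_j,Z_j')$ from $\Pi$. For $f=\varphi-\varphi_0$ put
$g(x,x')=f(x')-f(x)$ and $U=\sqrt{\ell_\varphi}$. By \eqref{eq:taylor},
$\Pi$-almost surely,
\[
|g(x,x')-\nabla f(x)\cdot(x'-x)|\le2Ls^2,\qquad
\|\nabla f(x)\|R(x)\le sU(x).
\]
Set $\lambda=3Ls^2$ and $L_1=11L/\eta$. If $U(x)\le Ls$, then $|g|\le\lambda$.
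If $U(x)>L_1s$, then $U(x)\le2L\jb{x}^{1+a/2}$ forces $R(x)=s\jb{x}^{-a/2}$, so
$\|\nabla f(x)\|R(x)=sU(x)$. In that case \eqref{eq:slab} gives
$|g|>11Ls^2-2Ls^2=3\lambda$ with conditional probability at least $1/2$. Hence
\[
P(U>L_1s)-4\PZ(U>Ls)\le2\bigl\{\Pi(|g|>3\lambda)-2\Pi_N(|g|>\lambda)\bigr\}.
\]
By \eqref{eq:ent}, \eqref{eq:ent2} and \eqref{eq:H}, the functions $g$ have
expected entropy at most $3H(s\sqrt r)\le3Nr/s^2$ at radius
$h=(1+\sqrt{2J})s\sqrt r$. Also $h^2/\lambda^2\lesssim r/s^2$. Lemma
\ref{lem:margin} yields
\begin{equation}\label{eq:level}
\EE\sup_{\varphi\in\Fc}\bigl\{P(U>L_1s)-4\PZ(U>Ls)\bigr\}\lesssim r/s^2.
\end{equation}

\emph{Step 3: integration.} For $y\ge0$,
\[
y-ry^2-r\le\int_{\sqrt r}^{1/\sqrt r}\one\{s^2<y\}\,2s\,ds\le y.
\]
Integrate \eqref{eq:level} against $2s\,ds$ over this range. Since
$P\ell_\varphi^2\lesssim PF^2\lesssim1$, we get
\[
\EE\sup_{\varphi\in\Fc}\bigl\{L_1^{-2}P\ell_\varphi-4L^{-2}\PZ\ell_\varphi\bigr\}
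\lesssim r+r\log(1/r)\lesssim\rho_N.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Step 1: the mean.} Lemma \ref{lem:in} and the definition of $W$ give
$P\ell_{\hp}\le\Phi+\Psi$, where
\begin{equation}\label{eq:master}
\Phi=8LC_1\|\PP_n-P\|_\Fc,\qquad
\Psi=W+4LC_1\bigl(\PZ G_{\bp}+2\|\PZ-P\|_\Fc\bigr).
\end{equation}
Apply Theorem \ref{thm:dudley} with $\Gamma=LF$ and $r=r_n$, bounding the
integrand for $h>1$ by its value at $1$. By Cauchy--Schwarz and \eqref{eq:H},
\[
\EE\|\PP_n-P\|_\Fc\lesssim r_n+\frac1{\sqrt n}
\Bigl(1+\sqrt{H(1)}+\int_{r_n}^1\sqrt{H(h)}\,dh\Bigr)\lesssim\rho_n.
\]
The same holds for $\PZ$. With Proposition \ref{prop:out} and $PG_{\bp}=\Delta$,
this gives
\begin{equation}\label{eq:means}
\EE\Phi\lesssim\rho_n,\qquad\EE\Psi\lesssim\Delta+\rho_N.
\end{equation}

\emph{Step 2: the deviation.} We use truncation and the martingale method of
\citet{yur}. Moving one sample point from $x$ to $x'$ changes $\Phi$ by
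$\lesssim(F(x)+F(x'))/n$. Choose $M\ge1$ with $P(F>M)\le\delta/(2n)$. Let
$\Phi^\circ$ be the value of $\Phi$ after each $X_i$ with $F(X_i)>M$ is moved to
the origin. Then $\Phi=\Phi^\circ$ with probability at least $1-\delta/2$, and
\[
|\EE\Phi-\EE\Phi^\circ|\lesssim P[F\one\{F>M\}]\lesssim n^{-1/2}
\]
by Cauchy--Schwarz. The $i$th Doob martingale difference of $\Phi^\circ$ is
$\lesssim(F(X_i)\wedge M+PF)/n$ in absolute value. So Theorem \ref{thm:freedman}
applies with $b\lesssim M/n$ and $v\lesssim1/n$. With probability at least
$1-\delta$,
\begin{equation}\label{eq:dev}
\Phi-\EE\Phi\lesssim\sqrt{t/n}+Mt/n,\qquad t=\log(4/\delta).
\end{equation}
The functions $\ell_\varphi$ and $G_{\bp}$ are also $\lesssim F$, so
\eqref{eq:dev} holds for $\Psi$ with $N$ in place of $n$. We combine the two by a
union bound, which needs no independence between the samples.

\emph{Step 3: removing the weight.} For every $R>0$, \eqref{eq:taylor} gives
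\begin{equation}\label{eq:unweight}
\Ec\le R^aP\ell_{\hp}+4L^2P\bigl[\jb{x}^{2a+2}\one\{\jb{x}>R\}\bigr].
\end{equation}

In case (i) we can take $M\lesssim(t+\log n)^{(a+2)/\theta}$, so that
$Mt\lesssim t^{1+(a+2)/\theta}+\sqrt n$. With the stated probability,
$P\ell_{\hp}\lesssim w:=\Delta+\varepsilon_n(\delta_1)+\varepsilon_N(\delta_2)$.
Choose $R=1+K(2\log_+(1/w))^{1/\theta}$. Then $P(\jb{x}>R)\le2w^2$, so the last
term of \eqref{eq:unweight} is $\lesssim w$ by Cauchy--Schwarz. Thus
$\Ec\lesssim w\log_+(1/w)^{a/\theta}$. Part (i) follows because
$w\ge\max(\Delta,1/\tilde n,1/\tilde N)$.

In case (ii), with $\delta=n^{-k}$, Markov's inequality allows
$M\lesssim n^{(1+k)(a+2)/m}$. This exponent is less than $1/2$, so the right side
of \eqref{eq:dev} is
$\lesssim\sqrt{(\log_+n)/n}\le\sqrt{(\log_+\tilde n)/\tilde n}\le\rho_n$. With the
stated probability, $P\ell_{\hp}\lesssim w:=\Delta+\rho_n+\rho_N$. Now
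\eqref{eq:unweight} gives $\Ec\lesssim R^aw+R^{2a+2-m}$, and the choice
$R=w^{-1/(m-a-2)}$ proves part (ii). \qed

\section{Proofs of the Corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary \ref{cor:dlx}]
(i). Let $\Lambda=\log(4\tilde n/\delta_1)$ and
$T=\tilde n^{-1/\gamma}\Lambda^{1+q}$. Both exponents in \eqref{eq:dlx1} are at
least $1+q$, so by symmetry it suffices to show that
$\varepsilon_n(\delta_1)\Lambda^{a/\theta}\le3T$. We may assume $T\le1$, since
$\Ec\lesssim1$. The first two terms of $\varepsilon_n(\delta_1)\Lambda^{a/\theta}$
are each at most $T$. If $t\le n^{\theta/(\theta+2a+4)}$, the third is at most the
second. If $\theta\ge1-a^2$, then $1+(2a+2)/\theta\le2(1+q)$, so the third is at
most $\Lambda^{1+(2a+2)/\theta}/n\le T^2\le T$.

(ii). We have $\kappa_0=\frac{m-2a-2}{m-a-2+a^2}\le\kappa\le1$. As $\Ec\lesssim1$,
it follows that $\Ec\lesssim\Delta^{\kappa_0}+(\rho_n+\rho_N)^{\kappa_0}$.
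Finally, $\rho_n+\rho_N\lesssim\nu^{-1/\gamma}(\log\nu)^{1+\gamma'/2}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mean}]
Assume $\Delta<\infty$. Draw each $Z_j$ independently from the law of $X\sim P$
given $\nabla\varphi_0(X)=Y_j$. The $Z_j$ are again i.i.d.\ with law $P$, and
$Y_j=\nabla\varphi_0(Z_j)$. The proof of \eqref{eq:means} makes no other use of
strong convexity, so $\EE P\ell_{\hp}\lesssim w$. Take expectations in
\eqref{eq:unweight} and choose $R$ as before.
\end{proof}

\section{Proofs of the Counterexamples}\label{app:ce}

\begin{proof}[Proof of Proposition \ref{prop:ce1}]
\emph{Construction.} For each level $l\ge1$, cut $[2^{-l},2^{1-l}]^d$ into
$\nu_l=2^{dl^2}$ congruent cubes. Their inscribed open balls, over all levels,
are disjoint, and those of level $l$ have radius $b_l=2^{-l^2-l-1}$. The
\emph{core} of such a ball is the concentric ball of radius
$\epsilon_l=e^{-\nu_l}\le b_l/2$. Let $P$ spread mass $2^{-l}/\nu_l$ uniformly on
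each core of level $l$.

Fix a smooth $\chi$, compactly supported in the open unit ball and equal to $1$
on $B(0,1/2)$. For a ball of level $l$ with center $c$, set
\[
f_c(x)=\tau b_l\,\chi\Bigl(\frac{x-c}{b_l}\Bigr)(x_1-c_1-2\epsilon_l).
\]
For a small $\tau\in(0,1]$ depending only on $\chi$, we have
$\|\nabla^2f_c\|_{\rm op}\le1/2$. On the core, $-\epsilon_l\le f_c<0$ and
$\|\nabla f_c\|=\tau b_l$. Let $\Fc$ consist of the functions
$\varphi_A=\varphi_0+\sum_{c\in A}f_c$, where $A$ is a finite set of centers.
They are $(1/2,0)$-convex and $(3/2,0)$-smooth, and they vanish at $0$ together
with their gradients.

Deleting from $A$ all levels with $\epsilon_l\le h$ changes $\varphi_A$ by at most
$h$ on every core. Hence, almost surely,
\[
\log\Nc(h,\Fc,L^2(\PP_n))\le\sum_{l:\ \nu_l<\log(1/h)}\nu_l
\le2\max\{\log(1/h),0\}\le h^{-2}.
\]

\emph{The minimizers.} Let $y$ lie in the ball centered at $c$. The gradient of
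$\varphi_{A\cap\{c\}}$ is the identity outside this ball, so it takes the value
$y$ at a point inside. Near that point $\varphi_A=\varphi_{A\cap\{c\}}$, and
convexity gives $\varphi_A^*(y)=\varphi_{A\cap\{c\}}^*(y)$. The objective in
\eqref{eq:est} therefore splits into a sum over the finitely many occupied balls.
So minimizers exist. Since $f_c<0$ on its core, every minimizer includes each $c$
whose ball contains some $X_i$ and no $Y_j$.

Take $n=N=2^l\nu_l$. Each ball of level $l$ has mass $1/n$, so it has this
property with probability tending to $e^{-1}(1-e^{-1})>1/5$. The fraction of such
balls is at most $1$, so for large $l$ it is at least $1/10$ with probability at
least $1/10$. On that event
\[
\Ec\ge\tau^2b_l^2\,2^{-l}/10=2^{-2l^2-O(l)}=n^{-2/d-o(1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ce2}]
Let $P$ be symmetric with $P(|x|>u)=e^{-u^\theta}$ and variance $\sigma^2$, and
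let $\Fc=\{x^2/2,\,x^2/4\}$. For any law $P'$, Markov's inequality gives
$\EE\log\Nc(h,\Fc,L^2(\PP_n'))\le h^{-2}P'x^4$. So Assumptions \ref{as:ent} and
\ref{as:new}(b) hold with a constant $D$.

The estimator selects $x^2/4$, and then $\Ec=\sigma^2/4$, whenever
$\PP_nx^2>2\QQ_ny^2$. This happens if $X_1^2>4\sigma^2n$ and
$\QQ_ny^2\le2\sigma^2$, an event of probability at least
$\pi_n=\frac12\exp(-(4\sigma^2n)^{\theta/2})$. With $\delta_1=\delta_2=\pi_n/3$,
however, \eqref{eq:dlx1} would give $\Ec\lesssim n^{-1/2+5\theta/4}$ outside an
event of probability $2\pi_n/3$. For $\theta<2/5$ the exponent is negative, which
is a contradiction for large $n$.
\end{proof}

\end{document}
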